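# Critical Dimensions of Adaptive and Implicit Regularization for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive and implicit regularization (AIR) completes a matrix by training a deep factorization together with two graph Laplacians learned from the same incomplete data. We determine the error of its gradient flow at the end of training. At every depth, the error is governed by the smaller intrinsic dimension $d$ of the set of rows and the set of columns. Under deterministic missing patterns, AIR recovers block-constant matrices exactly, and matrices with $d<1$ up to the size of the holes. If entries are missing at random with probability $q$ and $d>1$, the error does not vanish as the matrix grows. Its order is $q^{(2-d)/(2d-2)}$ for $d<2$, $1/\log(1/q)$ for $d=2$, and $1$ for $d>2$. When rows and columns both have dimension one, there is a critical missing rate, whose order is the reciprocal of the Menger curvature of the data.

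## 1 Introduction

A Dirichlet energy is a useful prior for matrix completion when one knows which rows and columns resemble each other. Li, Sun, Wang and Wang [1] proposed to learn this information during the completion. Their method, AIR, performs well in experiments, especially when the missing entries are non-uniform. To our knowledge, however, no published result bounds its error on the unobserved entries, from above or from below.

This paper gives both bounds for the joint gradient flow of the factors and the two Laplacians. Theorem 1 treats arbitrary missing patterns and yields exact recovery of block-constant matrices. Theorems 2 and 3 treat entries missing independently with probability $q$. Let $d_r,d_c$ be the intrinsic dimensions of the rows and columns, $d=\min\{d_r,d_c\}$, and let $\kappa$ be one plus their total Menger curvature. As the matrix grows, the final error behaves as follows.

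| Dimension | Mean absolute error on the missing entries |
|---|---|
| $d<1$ | tends to $0$ if $q$ is below a constant |
| $d_r=d_c=1$ | tends to $0$ if $q\lesssim1/\kappa$, and does not if $q\gtrsim1/\kappa$ |
| $1<d<2$ | $\asymp q^{(2-d)/(2d-2)}$ |
| $d=2$ | $\asymp1/\log(1/q)$ |
| $d>2$ | $\asymp1$ |

The constants depend neither on the depth nor on the regularization weights. Thus AIR recovers nondegenerate smooth images of any rank, even with shuffled rows and columns. It fails on some rank-three matrices, however small the regularization weights are.

Section 2 reviews earlier work, and Section 3 fixes the model and assumptions. Section 4 presents the theorems, and Section 5 applies them to examples. The longer proofs are in the appendix.

## 2 Preliminary

### 2.1 Related works

#### 2.1.1 Deep matrix factorization and AIR

Deep matrix factorization (DMF) has an implicit bias toward low rank [3]. For AIR, [1] derives the evolution of the singular values and studies the Laplacian with the matrix held fixed. The regularizer is carried over to neural representations in [2]. Neither paper estimates the recovery error, and we do not use their theorems. From the theory of linear networks we use the conservation laws [4], the idea that imbalance keeps the flow nondegenerate [5], and the fact that a bounded product has bounded factors [6].

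#### 2.1.2 Recovery guarantees for matrix completion

Nuclear norm minimization recovers incoherent low-rank matrices from random entries [7]. Completion with *given* graphs is analyzed in [8, 9]. Nearest neighbor methods are consistent for latent variable models of any fixed dimension [10, 11]. Our lower bounds therefore concern AIR and are not information-theoretic.

#### 2.1.3 Inverse-square weights and curvature

The weights that AIR eventually uses are inverse squared distances, as in reweighted least squares [12] and Shepard interpolation. For Shepard's formula with known distances, Farwig [13] found the convergence rates, and these are the hole-size terms in our Corollary 2. AIR measures distances on its own reconstruction, and this feedback produces the error terms that depend on $q$. A different dimensional degeneracy, for fixed Laplacians, appears in [14].

In dimension one we use Melnikov's symmetrization of the Cauchy kernel, as developed in [15, 16], and an inequality of Cotlar type. Finite Menger curvature is closely tied to rectifiability [17].

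### 2.2 When can a learned graph be trusted?

If the imputed entries have error $\eta$, then distances between rows are blurred at scale $\sqrt q\,\eta$. Observed rows within this distance pull a missing entry toward the truth, while distant rows bias it. Recovery requires the first effect to win at every error level. The outcome depends on how many rows lie at each distance and, in dimension one, on how well their pulls cancel.

### 2.3 Notations

The true matrix is $M\in[0,1]^{m\times n}$, and $\Omega$ is the set of observed positions. We write $X_i$ for a row and $X_{:j}$ for a column. For vectors and matrices, $\|\cdot\|$ is the Euclidean norm, $\langle\cdot,\cdot\rangle$ is the *mean* of the entrywise products, and $|v|^2=\langle v,v\rangle$.

An *edge* $e$ is an ordered pair of distinct row indices or of distinct column indices. For a row edge $e=(i,i')$, put $\nabla_eX=X_i-X_{i'}$ and $r_e=r_{ii'}=|\nabla_eM|$. The operator $\mathrm{Av}_r$ is $m^{-2}$ times the sum over row edges. Column edges and $\mathrm{Av}_c$ are treated likewise. Finally,
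$$
\mathrm{MAE}(X)=\frac1{\#\Omega^c}\sum_{(i,j)\notin\Omega}|X_{ij}-M_{ij}|.
$$

## 3 Adaptive Laplacian Regularization and Its Limit Points

### 3.1 The training dynamics

Let $X=W^{[L-1]}\cdots W^{[0]}$. For $W_r\in\mathbb R^{m\times m}$, let $P^r=\exp(W_r)/(\mathbf 1^\top\exp(W_r)\mathbf 1)$, with the entrywise exponential. Define $P^c$ from $W_c\in\mathbb R^{n\times n}$ in the same way. For $\lambda_r,\lambda_c>0$, the loss is
$$
\mathcal L=\frac12\sum_{(i,j)\in\Omega}(X_{ij}-M_{ij})^2+\lambda_r\sum_{i,i'}P^r_{ii'}\|X_i-X_{i'}\|^2+\lambda_c\sum_{j,j'}P^c_{jj'}\|X_{:j}-X_{:j'}\|^2 .
$$
The penalties are Dirichlet energies with adjacency matrices $P+P^\top$. This is the form analyzed in [1, Appendix B]; the main text of [1] symmetrizes inside the exponential.

All parameters follow the gradient flow of $\mathcal L$, which exists for all time because $\mathcal L$ is smooth and nonnegative. We write $\mathrm{Err}^+$ and $\mathrm{Err}^-$ for the upper and lower limits of $\mathrm{MAE}(X(t))$ as $t\to\infty$.

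**Assumption 1.** The matrices $W_r(0),W_c(0)$ have constant entries, as in [1, Theorem 2]. No two rows and no two columns of $X(0)$ are equal. For some $c_0>0$, along the flow,
$$
\sum_l\|\nabla_{W^{[l]}}\mathcal L\|^2\ge c_0\|\nabla_X\mathcal L\|^2. \tag{1}
$$

Condition (1) can be checked at initialization, because $\Delta_l=W^{[l]\top}W^{[l]}-W^{[l-1]}W^{[l-1]\top}$ is conserved whenever the loss sees the factors only through $X$ [4].

**Proposition 1.** *Condition (1) holds in each of the following cases.*

1. *$L=1$.*
2. *$L\ge2$, and for each $l\ge1$ the factor $W^{[l]}$ is $m\times m$ and $\Delta_l\succ0$.*
3. *$L=2$ and $[W^{[1]}(0)^\top,W^{[0]}(0)]$ has full column rank.*

*Proof.* Case 1 is trivial. Otherwise $\nabla_{W^{[0]}}\mathcal L=(W^{[L-1]}\cdots W^{[1]})^\top\nabla_X\mathcal L$ and $W^{[l]\top}W^{[l]}\succeq\Delta_l$. In both cases $\Delta_l$ has $m$ positive eigenvalues, so the $m$-th singular value of $W^{[l]}$ is bounded below for $l\geq1$. ∎

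Case 2 is an open cone, so it contains arbitrarily small initializations at every depth. Case 3 holds almost surely for Gaussian initialization of any variance and inner dimension at least $m+n$.

### 3.2 Data and missing patterns

Fix $\Lambda\ge1$.

**Assumption 2.** We have $\Lambda^{-1}\le m/n\le\Lambda$. At least $m^2/\Lambda$ row edges and $n^2/\Lambda$ column edges have $r_e>0$. Every edge satisfies $\|\nabla_eM\|_\infty\le\Lambda r_e$.

We call $M$ *incoherent* if $\|v\|_\infty\le\Lambda|v|$ for every $v$ in its row space or column space. Assumption 2 asks this only of differences, and does not bound the rank.

**Assumption 3.** For every edge $e$, the positions at which both of its rows (or columns) are observed carry at least $1/8$ of $\|\nabla_eM\|^2$.

A pattern has *rate* $q\le1$ if no row or column misses more than a fraction $q$ of its entries. Assumption 3 is automatic when $q\le1/(4\Lambda^2)$.

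The rows have *dimension* $d_r>0$ if, for each row and each $1\le k<m$, the distance $r_{ii'}$ to its $k$-th nearest other row lies between $\Lambda^{-1}(k/m)^{1/d_r}$ and $\Lambda(k/m)^{1/d_r}$. The column dimension $d_c$ is defined likewise, and $d=\min\{d_r,d_c\}$. Outside Appendix A, positive constants $c,C$ depend only on $\Lambda$ and, when they are assumed to exist, on $d_r,d_c$.

Within distance $s\le1$ of a row there are at least $cms^{d_r}$ rows including itself, and at most $Cms^{d_r}$ others. Integration by parts then gives, for nonincreasing $\phi\ge0$,
$$
\frac1m\sum_{i'\ne i}\phi(r_{ii'})\le C\int_0^1\phi(s)s^{d-1}\,ds . \tag{2}
$$
The same bound holds for columns.

### 3.3 An equation for the limit points

For a matrix $X$, put $E=X-M$, $D_e=|\nabla_eX|^2$ and $Q_e=|\nabla_eE|^2$. If $X=M$ on $\Omega$, Assumption 3 gives $D_e\ge r_e^2/8$, and hence
$$
\tfrac1{26}(r_e^2+Q_e)\le D_e\le2(r_e^2+Q_e). \tag{3}
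$$
Edges with $D_e=0$ are omitted from all sums that have $D_e$ in a denominator.

**Proposition 2.** *Under Assumptions 1–3, $X(t)$ is bounded. Each limit point $X$ lies in $[0,1]^{m\times n}$ and equals $M$ on $\Omega$. There are $\alpha_r,\alpha_c\in[c,C]$ such that*
$$
\mathcal B_X(\Phi):=\alpha_r\,\mathrm{Av}_r\frac{\langle\nabla_eX,\nabla_e\Phi\rangle}{D_e}+\alpha_c\,\mathrm{Av}_c\frac{\langle\nabla_eX,\nabla_e\Phi\rangle}{D_e}=0 \tag{4}
$$
*for every $\Phi$ that vanishes on $\Omega$ and has $\nabla_e\Phi=0$ whenever $D_e=0$.*

*Proof.* See Appendix A. ∎

Equation (4) is nonlinear and may have many solutions. Our estimates hold for all of them, so we never need to know which one the flow selects. Note that $D_e=0$ forces $\nabla_eE=0$ by (3). Thus any entrywise function of $E$ that vanishes at zero is an admissible $\Phi$.

## 4 Theoretical Analysis of the Recovery Error

Assumptions 1 and 2 are in force from now on.

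### 4.1 Recovery under arbitrary missing patterns

Assign each missing entry to its row or to its column, in any way. If $(i,j)$ is assigned to its row, put
$$
w_{ij}(h)=\frac1m\sum_{i':(i',j)\in\Omega}\frac1{r_{ii'}^2+h^2}.
$$
Otherwise use the analogous sum over the columns observed in row $i$. Let $w(h)=\min_{(i,j)\notin\Omega}w_{ij}(h)$. This measures the support available from observed neighbors. The bias is measured by
$$
\psi(\eta)=\max_i\frac1m\sum_{i':r_{ii'}>0}\min\Big\{1,\frac\eta{r_{ii'}}\Big\}+\max_j\frac1n\sum_{j':r_{jj'}>0}\min\Big\{1,\frac\eta{r_{jj'}}\Big\},
$$
where the second term uses column distances.

**Theorem 1.** *There is $C_0=C_0(\Lambda)$ with the following property. Let the pattern have rate $q$ and satisfy Assumption 3. If $\eta_*>0$ and*
$$
\eta^2w(\sqrt q\,\eta)\ge C_0\psi(\eta)\qquad\text{for all }\eta_*<\eta\le1, \tag{5}
$$
*then $\mathrm{Err}^+\le2\eta_*$.*

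*Proof.* Let $X$ be a limit point, and test (4) with $\Phi_{ij}=E_{ij}|E_{ij}|$. For real $a,b$, we have $a|a|-b|b|=k(a-b)$ with $\frac12(|a|+|b|)\le k\le|a|+|b|$. Also $(s+u)u\ge u^2/2-\min\{s^2/2,|su|\}$. So for $r>0$ and $|s|\le\Lambda r$,
$$
(s+a-b)(a|a|-b|b|)\ge\tfrac14|a-b|^3-4\Lambda^2r^2\sum_{v\in\{|a|,|b|\}}v\min\{1,v/r\}.
$$
If $r=0$, the last term is absent. Apply this entrywise on each edge, and let $T_e$ be the mean of the cubed absolute entries of $\nabla_eE$. By (3) and (4),
$$
(\mathrm{Av}_r+\mathrm{Av}_c)\frac{T_e}{D_e}\le\frac C{mn}\sum_{i,j}|E_{ij}|\,\psi(|E_{ij}|). \tag{6}
$$

Group the missing entries by the row or column to which they are assigned. For a group $G$, let $\eta_G\le1$ be the cubic mean of $|E_{ij}|$ over $G$. Discard groups with $\eta_G=0$.

Suppose $G$ is assigned to row $i$, and let $e=(i,i')$. Since $E$ vanishes on $\Omega$,
$$
T_e\ge T'_e:=\frac1n\sum_{j:(i,j)\in G,\ (i',j)\in\Omega}|E_{ij}|^3,\qquad T'_e\le q\eta_G^3 .
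$$
Hölder's inequality gives $Q_e\le(2q)^{1/3}T_e^{2/3}$, and $T\mapsto T/(r_e^2+(2q)^{1/3}T^{2/3})$ is increasing. Hence $T_e/D_e\ge T'_e/(4r_e^2+4q\eta_G^2)$. Omitted edges have $T'_e=0$. Summing over $i'$, the group contributes at least $\#G\,\eta_G^3w(\sqrt q\,\eta_G)/(4mn)$ to the left side of (6). Column groups behave in the same way.

The function $\psi$ is nondecreasing and $\psi(\eta)/\eta$ is nonincreasing. Thus $v\psi(v)\le\psi(\eta_G)(v+v^2/\eta_G)$, and the sum on the right of (6) is at most $2\sum_G\#G\,\eta_G\psi(\eta_G)$. For some $C_1=C_1(\Lambda)$ we obtain
$$
\sum_G\#G\,\eta_G\big[\eta_G^2w(\sqrt q\,\eta_G)-C_1\psi(\eta_G)\big]\le0 .
$$
Take $C_0=2C_1$. Then (5) gives
$$
\psi(\eta_*)\sum_{\eta_G>\eta_*}\#G\,\eta_G\le\sum_{\eta_G\le\eta_*}\#G\,\eta_G\psi(\eta_G)\le\#\Omega^c\,\eta_*\psi(\eta_*).
$$
Since $\psi(\eta_*)>0$ and $\sum|E_{ij}|\le\sum_G\#G\,\eta_G$, the claim follows. ∎

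**Corollary 1 (exact recovery).** *Suppose that each missing entry is observed in at least $\beta m$ rows of $M$ equal to its row, or in at least $\beta n$ columns equal to its column. If the pattern has rate $q\le c\beta$, then $X(t)\to M$.*

*Proof.* Assumption 3 holds for small $c$. We have $w(h)\ge\beta/h^2$ and $\psi\le2$, so (5) holds for every $\eta_*>0$. ∎

Next suppose $d=d_r\le d_c$, transposing if necessary. The pattern has *hole radius* $\rho\le1$ if, for every missing $(i,j)$ and every $s\ge\rho$, at least a quarter of the rows within distance $s$ of row $i$ are observed in column $j$.

**Corollary 2.** *If the pattern satisfies Assumption 3 and has rate $q$ and hole radius $\rho$, then*
$$
\mathrm{Err}^+\le C\begin{cases}
\rho,& d<1\text{ and }q\le c,\\
\rho\log(4/\rho)+\exp(-c/\sqrt q),& d=1,\\
\rho^{2-d}+q^{(2-d)/(2d-2)},&1<d<2,\\
1/\log\big(4/(\rho+\sqrt q)\big),& d=2 .
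\end{cases}
$$

*Proof.* Assign every entry to its row, and let $h\le1$. Counting the observed rows within distance $h+\rho$ gives
$$
w(h)\ge c(h+\rho)^{d-2}. \tag{7}
$$
For $d=2$, integrating over all larger radii gives $w(h)\ge c\log(4/(h+\rho))$. By (2), $\psi(\eta)$ is at most $C\eta^d$, $C\eta\log(4/\eta)$ or $C\eta$, according as $d<1$, $d=1$ or $d>1$. In the four cases, (5) therefore follows from
$$
\eta\ge C(\sqrt q\eta+\rho),\quad \eta\ge C(\sqrt q\eta+\rho)\log\tfrac4\eta,\quad\eta\ge C(\sqrt q\eta+\rho)^{2-d},\quad\eta\log\tfrac4{\sqrt q+\rho}\ge C.
$$
Each holds once $\eta$ exceeds a constant multiple of the stated bound. ∎

### 4.2 The error law under random missing entries

Now let each entry be missing independently with a fixed probability $q\in(0,1/2]$. *With high probability* means with probability at least $1-1/n$ once $n$ exceeds a threshold depending only on $q,\Lambda,d_r,d_c$, and on $h$ where it occurs. The events involve only $M$ and $\Omega$. The conclusions thus hold simultaneously for all depths, all $\lambda_r,\lambda_c>0$, and all initializations satisfying Assumption 1.

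**Theorem 2.** *The following hold with high probability.*

*(a) If $d<1$ and $q\le c$, then $\mathrm{Err}^+\le C(\log n/n)^{1/d}$.*

*(b) If $d>1$, then $c\,\Gamma_d(q)\le\mathrm{Err}^-\le\mathrm{Err}^+\le C\,\Gamma_d(q)$, where*
$$
\Gamma_d(q)=\begin{cases}q^{(2-d)/(2d-2)},&1<d<2,\\ 1/\log(1/q),&d=2,\\ 1,&d>2.\end{cases}
$$

*Proof.* See Appendix B. ∎

The exponents involve only the smaller of $d_r$ and $d_c$. AIR thus exploits the more favorable of its two graphs without being told which one that is.

### 4.3 Curvature sets the threshold in dimension one

Let $d_r=d_c=1$. Write $\mathrm{rad}(i,k,l)$ for the circumradius of $M_i,M_k,M_l$ in the norm $|\cdot|$, which is infinite for collinear points. The Menger curvature of the rows above scale $h\ge0$ is
$$
\kappa^r_h=\frac1{m^3}\sum_{i,k,l:\ r_{ik},r_{il},r_{kl}>h}\mathrm{rad}(i,k,l)^{-2}.
$$
Define $\kappa_h^c$ likewise, and put $\kappa_h=1+\kappa_h^r+\kappa_h^c$. We also need the regularized Riesz transform of the rows,
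$$
R^h_i=\frac1m\sum_{i'\ne i}\frac{M_i-M_{i'}}{r_{ii'}^2+h^2}.
$$
Let $R=R^0\in\mathbb R^{m\times n}$, let $\tilde R\in\mathbb R^{m\times n}$ be its column analogue, and put
$$
K=1+\max_j|R_{:j}|^2+\max_i|\tilde R_i|^2 .
$$

**Theorem 3.** *Let $d_r=d_c=1$. The following hold with high probability.*

*(a) If $qK\le c$, then $\mathrm{Err}^+\le C\log n/(n\sqrt q)$. For incoherent $M$ we have $K\le C\kappa_0$, so $q\kappa_0\le c$ suffices.*

*(b) Fix $h\in(0,1]$. If $q\kappa_h\ge C$, then $\mathrm{Err}^-\ge ch^4$.*

*Proof.* See Appendix C. ∎

Consider incoherent matrices with $\kappa_h\ge\kappa_0/2$ for some $h$ independent of $n$. For them, Theorem 3 locates the critical missing rate at $1/\kappa_0$, up to constant factors.

## 5 Examples

**A missing patch that defeats spectral penalties.** Let $M$ be $n\times n$ and block diagonal, with three all-one blocks. Each block has $n/3$ rows, and their widths are $(n-k)/2$, $(n-k)/2$ and $k\le n/6$. Delete a $k\times k$ patch from the third block.

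Corollary 1 applies with $\Lambda=2$ and $\beta=1/6$, so AIR recovers $M$ exactly when $k\le cn$. On the other hand, filling the patch with zeros lowers one singular value and leaves the others unchanged. Every penalty that increases strictly with the singular values, including the nuclear norm, prefers this wrong completion to $M$.

**Smooth images.** Let $M_{ij}=f(i/n,j/n)$ with $f\in C^2([0,1]^2;[0,1])$. Suppose that $\|f(x,\cdot)-f(x',\cdot)\|_{L^2}\ge a|x-x'|$ for some $a>0$, and similarly in the other variable. For large $n$ we have $r_{ii'}\asymp|i-i'|/n$, so $d_r=d_c=1$.

With $v_i=(\partial_xf(i/n,j/n))_j$, Taylor expansion gives, entrywise,
$$
R_i=\frac{v_i}{|v_i|^2}\sum_{i'\ne i}\frac1{i-i'}+O(1)=O\Big(\log\frac{2n}{\min\{i,n+1-i\}}\Big).
$$
Hence $K=O(1)$, and below a constant missing rate the error is $O(\log n/n)$ for fixed $q$. For a square hole of small relative side $s$, Corollary 2 gives error $O(s\log(1/s))$. Both conclusions survive any permutation of the rows and columns.

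**Low-rank matrices.** Let $M_{ij}=u_i^\top u_j/k$, where the $u_i$ form a regular grid in $[0,1]^k$. This matrix is incoherent, has rank $k$, and has $d=k$. Nuclear norm minimization recovers it exactly with probability tending to one [7]. By Theorem 2, the final error of AIR has order $1/\log(1/q)$ for $k=2$ and order $1$ for $k\ge3$. Any accuracy gained early from the low-rank bias of DMF is therefore eventually lost.

**An unrectifiable set.** Take $k=2$, and let the $u_i$ be the $n=4^s$ lower-left corners of the squares in generation $s$ of the four-corner Cantor set. Then $d_r=d_c=1$.

Three points in different children of a square of side $4^{-l}$ have circumradius $O(4^{-l})$. Such triples make up a fraction $\asymp4^{-2l}$ of all triples. Each generation thus contributes a constant to the curvature, and $\kappa_h\ge c\log(1/h)$ for $h\ge1/n$. Theorem 3 gives $\mathrm{Err}^-\ge\exp(-C/q)$ for every $q\in(0,1/2]$.

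## 6 Conclusion

The final error of AIR is governed by the intrinsic dimension of the data and, in dimension one, by its curvature. This proves an advantage of learned Laplacians under structured missing patterns, and shows that low rank alone does not suffice for them.

Our results concern noiseless data and gradient flow at infinite time. They do not cover early stopping, Adam, or balanced initializations for which (1) fails. When one dimension equals one and the other is larger, we have only the upper bound of Corollary 2.

## Appendix A. Proof of Proposition 2

In Steps 1–5, constants may depend on the whole problem and trajectory. We give formulas for rows and drop the label $r$; columns are treated identically. Let $\theta$ collect the factors, let $f$ be the data term, and put $\mathcal R=\mathcal L-f$ and $d_e=\|\nabla_eX\|^2$. Let $N$ be the total number of edges.

**Step 1: the weights.** By shift invariance, take $W(0)=0$. Put $Z=\sum_{i,i'}\exp W_{ii'}$, $\bar d=\sum_eP_ed_e$ and $u_e=\exp(-W_e)$. The diagonal entries of $W$ remain equal, and we set $u_0=\exp(-W_{ii})$. The flow reads
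$$
\dot W_e=-\lambda P_e(d_e-\bar d),\qquad\dot W_{ii}=\lambda P_{ii}\bar d .
$$
The sum of the entries of $W$ is conserved, and therefore
$$
u_e=u_0+\int_0^t\frac{\lambda d_e}Z,\qquad u_0^m\prod_eu_e=1,\qquad\frac m{u_0}\le Z\le\frac{m^2}{u_0}.
$$
In particular $P_{ii}\ge m^{-2}$. The diagonal derivatives then show that $\mathcal R\le C\|\nabla\mathcal L\|$, where $\nabla\mathcal L$ is the gradient in all parameters.

Also $2f=\|\nabla_Xf\|^2$ and $\|\nabla_X\mathcal R\|^2\le C\mathcal R$, so (1) gives $f\le C\|\nabla\mathcal L\|^2+C\mathcal R$. Since $\mathcal L$ is bounded, we get $\|\nabla\mathcal L\|\ge c\mathcal L$. Hence $\dot{\mathcal L}\le-c\mathcal L^2$ and $\mathcal L\le C/t$.

For $t\ge1$, every $u_e\ge c$ because $d_e(0)>0$. The product identity gives $u_e\le Cu_0^{-m}$, so $cu_0^{m+1}\le P_e\le Cu_0$. By Assumptions 2 and 3, some two rows differ at a commonly observed position. For that edge $d_e\ge c$ eventually, so $P_e\le C/t$. Thus $u_0$ and all off-diagonal $P_e$ are $O(t^{-1/(m+1)})$.

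Use the time $\tau=\log t\ge2$, and write a prime for $d/d\tau$. Define
$$
F=t\mathcal L,\quad g=t\|\nabla_X\mathcal L\|,\quad\ell_e=\log u_e,\quad b=\log\frac{t\lambda}Z,\quad z_e=\ell_e-b,\quad x_e=t\lambda P_ed_e=d_e\mathrm e^{-z_e}.
$$
Then $F=tf+\mathbf 1^\top x\le C$, where $x$ collects row and column edges. Let $S$ be the sum of $x_e$ over row edges, and let $\varepsilon$ denote any term that is $O(\mathrm e^{-c\tau})$. Since $P_{ii}=1/m+\varepsilon$,
$$
\ell_e'=x_e+\varepsilon,\qquad W_{ii}'=S/m+\varepsilon,\qquad b'=1-S/m+\varepsilon. \tag{8}
$$
Let $B$ be block diagonal, with blocks $I+\mathbf{11}^\top/m$ on row edges and $I+\mathbf{11}^\top/n$ on column edges. Then
$$
z'=Bx-\mathbf 1+\varepsilon,\qquad F'=F-\|\theta'\|^2-x^\top Bx+\varepsilon. \tag{9}
$$
The integrals of $\|\theta'\|^2\ge c_0g^2$ over unit intervals are therefore bounded. Consequently $\|\theta\|\le C\tau$ and $d_e\le C\tau^{2L}$.

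**Step 2: short edges carry little energy.** Let $\delta\ge1/t$ be small. One of the $N+1$ intervals $(\delta_1,\sqrt{\delta_1}]$, with $\delta_1=\delta^{2^{-k}}$ and $0\le k\le N$, contains no $d_e$. Fix it, and let $J=\{e:d_e\le\delta_1\}$.

The matrix $X$ satisfies the linear system
$$
Y=M\text{ on }\Omega,\qquad\nabla_eY=0\text{ for }e\in J
$$
up to an error $C\sqrt{\delta_1}$. There are finitely many such systems. So for small $\delta$ this one has a solution $Y$ with $\|X-Y\|\le C\sqrt{\delta_1}$.

Pair $t\nabla_X\mathcal L$ with $X-Y$. An edge outside $J$ contributes at most $Cx_e\sqrt{\delta_1/d_e}\le C\delta_1^{1/4}$ in absolute value. With $\sigma=2^{-N-2}$ we obtain
$$
tf+\sum_{d_e\le\delta}x_e\le C(1+g)\delta^\sigma .
$$
For $\delta$ not small, this follows from $F\le C$. Taking $\delta=1/t$ shows that $tf$ is integrable in $\tau$. Taking $\delta=d_e+1/t$ and using $d_e\le C\mathrm e^{z_e}$ gives
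$$
x_e\le C(1+g)(\mathrm e^{\sigma z_e}+\mathrm e^{-\sigma\tau}). \tag{10}
$$
Also $x_e\le C\tau^{2L}\mathrm e^{-z_e}$. Hence, for a large constant $A$,
$$
|z_e|\ge A\log\tau\quad\Longrightarrow\quad x_e\le C(1+g)\tau^{-2}, \tag{11}
$$
and the right side is integrable.

**Step 3: a Lyapunov function.** Call $e$ *active* if $\int^\infty x_e\,d\tau=\infty$. Let $N_r$ be the number of active row edges, put $\omega_r=m/(m+N_r)$, and define $\omega_c$ likewise. Let $\xi_e$ equal $\omega_r$ or $\omega_c$ on active edges, and $0$ otherwise.

Then $(B\xi)_e=1$ on active edges, so $(x-\xi)^\top(B\xi-\mathbf 1)$ is integrable. By (9), $H=F+\xi^\top z$ satisfies
$$
H'=tf-\|\theta'\|^2-(x-\xi)^\top(Bx-\mathbf 1)+\varepsilon\le-c_0g^2-\|x-\xi\|^2+\iota, \tag{12}
$$
with $\iota$ integrable. By (10), there are $z_0,c_1>0$ such that, at large times,
$$
z_e\le-z_0\text{ for some active }e\quad\Longrightarrow\quad c_0g^2+\|x-\xi\|^2\ge c_1. \tag{13}
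$$

**Step 4: $H$ is bounded below.** Otherwise $H\to-\infty$ by (12), so (13) applies at all large times. Then $H\le-c\tau$, and at each large time some active edge has $z_e\le-c\tau$. We show that this is impossible, say for a row edge.

Choose $\tau_0$ so that the errors in (8) and $N$ times the bound in (11) have total absolute integral at most $1/2$ on $[\tau_0,\infty)$. Put $\bar b(\tau)=\max_{[\tau_0,\tau]}b$. We claim that for large $\tau$,
$$
b\ge\bar b-C\log\tau,\qquad\tau/(2m)\le\bar b\le2\tau . \tag{14}
$$

Consider a subinterval of $[\tau_0,\tau]$ on which $b$ crosses $[y-1,y]$ downward while staying in that range. By (8) and (11), at some moment of the crossing a row edge has $|\ell_e-y|\le A\log\tau+1$.

Put $a=2A\log\tau+4$. A drop of $b$ by more than $(N+1)a$ would contain $N+1$ successive crossings, at levels decreasing by $a$. Two of them would involve the same edge, whose $\ell_e$ would then decrease by at least $2$. But (8) allows a decrease of at most $1/2$. This proves the first claim.

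For the second, (8) gives $\bar b\le\tau+C$ and $mb+\sum_e\ell_e=m\tau+O(1)$, where the sum is over row edges. Also $u_e'\le d_e\mathrm e^b$ gives $\ell_e\le\bar b+C\log\tau$. Hence $m^2\bar b\ge m\tau-C\log\tau$, which proves (14).

Now suppose $z_e(\tau_1)\le-c\tau_1$ with $\tau_1$ large. Then $\ell_e(\tau_1)\le(1-2\gamma)\bar b(\tau_1)$ for a fixed $\gamma\in(0,1/2)$. As long as $\ell_e\le(1-\gamma)\bar b$, (14) gives $z_e\le-A\log\tau$, so $\ell_e$ can gain at most $1$ in total. Since $\bar b$ is nondecreasing and $\gamma\bar b(\tau_1)>1$, this condition persists forever. By (11), $e$ is then inactive, a contradiction.

**Step 5: passing to the limit.** By (12), $\int(g^2+\|x-\xi\|^2)\,d\tau<\infty$. Since $z$ is Lipschitz, (13) shows that the active $z_e$ are bounded below. They are also bounded above, because $H$ is.

Next, $b'-\omega_r$ is square integrable, so $b\to\infty$. Inactive edges have bounded $\ell_e$, and hence $d_e\le C\mathrm e^{z_e}\to0$. Thus all $d_e$ are bounded. The observed entries of $X$ are bounded too, so $X$ is bounded.

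The factors are also bounded. Otherwise a limit of $\theta/\|\theta\|$ would be a nonzero balanced factorization of the zero matrix. This is impossible, since balanced factors have equal norms and satisfy $XX^\top=(W^{[L-1]}W^{[L-1]\top})^L$. Consequently $\|X'\|\le Cg$.

Let $X(\tau_k)\to X$. Choose $\tilde\tau_k\in[\tau_k,\tau_k+1]$ along which $g+\|x-\xi\|\to0$. Then $X(\tilde\tau_k)\to X$ as well. Since $d_e=x_e\mathrm e^{z_e}$, the active edges are exactly those with $\nabla_eX\ne0$. Pairing $t\nabla_X\mathcal L$ with an admissible $\Phi$ and passing to the limit gives
$$
\sum_{e\text{ active}}\xi_e\frac{\langle\nabla_eX,\nabla_e\Phi\rangle}{D_e}=0 .
$$
This is (4) with $\alpha_r=m^2\omega_r/n$ and $\alpha_c=n\omega_c$. Since $f\to0$, we have $X=M$ on $\Omega$. By (3), $m^2/\Lambda\le N_r\le m^2-m$, and likewise for columns. So $\alpha_r,\alpha_c$ are bounded above and below in terms of $\Lambda$ alone.

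Finally, take $\Phi=(X-1)_+$. Each numerator in (4) is at least $|\nabla_e\Phi|^2$, so $\Phi$ is constant and therefore zero. The same argument with $\Phi=\min\{X,0\}$ shows that $X\ge0$. ∎

## Appendix B. Proof of Theorem 2

By Hoeffding's inequality and Assumption 2, with high probability the pattern has rate $2q$ and satisfies Assumption 3.

Among the $k$ rows nearest to a given row, the probability that fewer than a quarter are observed in a given column is at most $\exp(-k/8)$. A union bound over $k\ge C\log n$ gives hole radius $C(\log n/n)^{1/d}$. Corollary 2 now yields the upper bounds for $d\le2$. For $d>2$, use $\mathrm{Err}^+\le1$.

For the lower bound, let $d>1$ and let $X$ be a limit point with $\eta=\mathrm{MAE}(X)$. Let $\Xi$ be the indicator matrix of the missing entries. The entrywise product $\Phi=\Xi\odot M$ is admissible, since all $r_e>0$. By Hoeffding's inequality, with high probability every edge satisfies
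$$
\langle\nabla_eM,\nabla_e\Phi\rangle\ge qr_e^2-Cr_e\sqrt{\log n/n}.
$$
We have $r_e^2/8\le D_e\le1$. On both sides $\mathrm{Av}\,r_e^2\ge c$, and $\mathrm{Av}\,r_e^{-1}\le C$ by (2).

Let $a_e$ be the mean absolute entry of $\nabla_eE$. Then $|\langle\nabla_eE,\nabla_e\Phi\rangle|\le a_e$, so for large $n$, (4) gives
$$
cq\le(\mathrm{Av}_r+\mathrm{Av}_c)\frac{a_e}{D_e}.
$$
The vector $\nabla_eE$ is supported on a fraction at most $4q$ of its entries, so $Q_e\ge a_e^2/(4q)$. Let $a_i$ be the mean absolute entry of $E_i$. For $e=(i,i')$, (3) gives
$$
\frac{a_e}{D_e}\le C\sum_{k\in\{i,i'\}}\min\Big\{\frac{\sqrt q}{r_e},\frac{a_k}{r_e^2}\Big\}.
$$
The function $\chi(h)=\int_0^1\min\{s^{-1},hs^{-2}\}s^{d-1}ds$ is increasing and concave, and the mean of the $a_i$ is at most $2q\eta$. Applying (2) and Jensen's inequality to rows and columns, we get
$$
c\sqrt q\le\chi(2\sqrt q\,\eta).
$$
For $h\le2$, $\chi(h)$ is at most $Ch^{d-1}$, $Ch\log(4/h)$ or $Ch$, according as $d<2$, $d=2$ or $d>2$. Solving for $\eta$ gives $\eta\ge c\,\Gamma_d(q)$. ∎

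## Appendix C. Proof of Theorem 3

Here $d_r=d_c=1$. By (2), for $h\ge1/m$,
$$
\frac1m\sum_{k=1}^m\frac h{r_{ik}^2+h^2}\le C. \tag{15}
$$

### C.1 The Riesz transform of the rows

**Lemma 1.** *Let $1/m\le h\le2$, and let $R^*_{ij}$ be the supremum of $|R^h_{ij}|$ over this range. Then:*

1. *$\|\nabla_eR^h\|_\infty\le Cr_e/h$ for every row or column edge.*
2. *$\langle R,R^h\rangle\ge|R^h|^2-C$ and $\langle\tilde R,R^h\rangle\ge0$.*
3. *$|R^*_{:j}|\le C(1+|R_{:j}|)$ for every $j$.*
4. *$|R|^2\le\kappa_0^r/6+C$ and $|R^h|^2\ge\kappa^r_h/12-C$.*

*Proof.* (1) By Assumption 2 and the triangle inequality, the $k$-th summands of $R^h_{ij}$ and $R^h_{i'j}$ differ by at most $3\Lambda r_{ii'}/(\min\{r_{ik},r_{i'k}\}^2+h^2)$. Those of $R^h_{ij}$ and $R^h_{ij'}$ differ by at most $2\Lambda r_{jj'}/(r_{ik}^2+h^2)$. Now apply (15).

(2) Antisymmetry gives, for every matrix $\Phi$,
$$
\langle R-R^h,\Phi\rangle=\frac12\mathrm{Av}_r\frac{h^2\langle\nabla_eM,\nabla_e\Phi\rangle}{r_e^2(r_e^2+h^2)}. \tag{16}
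$$
For $\Phi=R^h$ this is $O(1)$, by part 1 and (15). Moreover, $R^h=UM$ and $\tilde R=MV$ for positive semidefinite Laplacians $U,V$, and $\mathrm{tr}(M^\top UMV)\ge0$.

(3) Fix $i,j,h$, and put $\phi_k=(1-r_{ik}/h)_+$. This function is $1/h$-Lipschitz, has mean at least $ch$, and is supported on at most $Chm$ rows. Apply (16) to column $j$ alone. Only edges meeting the support contribute, so (15) gives $|\langle R_{:j}-R^h_{:j},\phi\rangle|\le Ch$. Together with part 1,
$$
R^h_{ij}=\frac{\langle R_{:j},\phi\rangle}{\langle\mathbf 1,\phi\rangle}+O(1).
$$
Thus $R^*_{:j}\le C(1+\mathcal MR_{:j})$, where $\mathcal M$ is the Hardy–Littlewood maximal operator on the set of rows. On a doubling metric measure space, $\mathcal M$ is bounded on $L^2$ with a norm depending only on the doubling constant [18]. Counting measure on the rows is doubling by the definition of dimension.

(4) For $h\ge0$, let $T^h_i=\frac1m\sum_{r_{ik}>h}(M_i-M_k)/r_{ik}^2$. Then $T^0=R$, and $\|T^h-R^h\|_\infty\le C$ for $h\ge1/m$ by (15). Expand
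$$
|T^h|^2=\frac1{m^3}\sum_{r_{ik},r_{il}>h}\frac{\langle M_i-M_k,M_i-M_l\rangle}{r_{ik}^2r_{il}^2}.
$$
A triangle with sides $a_1,a_2,a_3$ and opposite angles $\vartheta_1,\vartheta_2,\vartheta_3$ satisfies $\sum_p a_p\cos\vartheta_p=a_1a_2a_3/(2\,\mathrm{rad}^2)$. The three cyclic versions of a summand therefore add up to $1/(2\,\mathrm{rad}^2)$. So the triples with $r_{kl}>h$ contribute $\kappa_h^r/6$.

Each remaining summand is at most $(r_{ik}^{-2}+r_{il}^{-2})/2$ in absolute value. Given $k$, there are at most $C(mh+1)$ choices of $l$, while $\frac1m\sum_{r_{ik}>h}r_{ik}^{-2}\le C/(h+1/m)$. Hence $|T^h|^2=\kappa^r_h/6+O(1)$, which gives both claims. ∎

### C.2 The upper bound

For incoherent $M$ we have $|R_{ij}|\le\Lambda|R_i|$, so $|R_{:j}|\le\Lambda|R|$. The same holds for $\tilde R$, and Lemma 1(4) gives $K\le C\kappa_0$.

As in Appendix B, with high probability the pattern satisfies Assumption 3, has rate $2q$, and has hole radius $\rho=C\log n/n$ for both rows and columns. By (2) and the separation of the rows, $R^*_{ij}\le C\log n$. Hoeffding's inequality and Lemma 1(3) therefore give, with high probability,
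$$
\frac1m\sum_i\Xi_{ij}(R^*_{ij})^2\le CqK\quad\text{for every }j, \tag{17}
$$
and likewise with rows and columns exchanged.

Let $X$ be a limit point, and test (4) with $\Phi=E$. Put $h_i=|E_i|+\rho$, and let $\epsilon_r,\epsilon_c$ be the means of $|E_i|$ and $|E_{:j}|$. For $e=(i,i')$, write
$$
\langle\nabla_eX,\nabla_eE\rangle=Q_e+y_{ii'}+y_{i'i},\qquad y_{ii'}=\langle M_i-M_{i'},E_i\rangle .
$$

First, $Q_e$ is at least the part of $|E_i|^2$ carried by the columns observed in row $i'$. Since $Q/(r^2+Q)$ increases with $Q$, (3) and (7) give
$$
\mathrm{Av}_r\frac{Q_e}{D_e}\ge\frac cm\sum_i\frac{|E_i|^2}{|E_i|+\rho}\ge c(\epsilon_r-\rho).
$$

Next, Assumption 2 and the Cauchy–Schwarz inequality give $|y_{ii'}|\le C\sqrt q\,r_e|E_i|$ and $|y_{ii'}+y_{i'i}|\le C\sqrt q\,r_e\sqrt{Q_e}$. With $H=\max\{h_i,h_{i'}\}$, we claim that
$$
\left|\frac{y_{ii'}+y_{i'i}}{D_e}-\frac{y_{ii'}}{r_e^2+h_i^2}-\frac{y_{i'i}}{r_e^2+h_{i'}^2}\right|\le\frac{C\sqrt q\,H^2}{r_e^2+H^2}. \tag{18}
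$$
If $r_e\le H$, each of the three terms is $O(\sqrt q)$. If $r_e>H$, each denominator is at least $r_e^2/8$ and equals $r_e^2+O(r_eH)$. Replacing all three by $r_e^2$ then costs $O(\sqrt q\,H^2/r_e^2)$ and makes the expression vanish. This proves (18).

By (15), the right side of (18) has average at most $C\sqrt q(\epsilon_r+\rho)$. The two subtracted terms have total average $\frac2m\sum_i\langle E_i,R_i^{h_i}\rangle$. Applying the Cauchy–Schwarz inequality *within each column* and using (17), its absolute value is at most
$$
\frac2{mn}\sum_{i,j}|E_{ij}|\,\Xi_{ij}R^*_{ij}\le C\sqrt{qK}\,\epsilon_c .
$$
Adding the estimates for column edges, we get
$$
0=\mathcal B_X(E)\ge(c-C\sqrt{qK})(\epsilon_r+\epsilon_c)-C\rho .
$$
For small $qK$, this gives $\epsilon_r\le C\rho$. Finally, $\sum|E_{ij}|\le mn\sqrt{2q}\,\epsilon_r$, and $\#\Omega^c\ge qmn/2$ with high probability. Part (a) follows. ∎

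### C.3 A chaining inequality

The limit point depends on the random pattern. For the lower bound we therefore need an estimate that holds for every configuration of rows at once.

**Lemma 2.** *Let $x_1,\dots,x_m$ be points of a Euclidean space such that, for all $i$ and $s>0$, at most $s$ other points lie within distance $s$ of $x_i$. Let $v_1,\dots,v_m$ satisfy $|\langle v_i,v_{i'}\rangle|\le\delta^2$ for $i\ne i'$, and put $\sigma^2=\frac1m\sum|v_i|^2$. Then, with an absolute constant $C$,*
$$
\sum_{i\ne i'}\frac{|\langle x_i-x_{i'},v_i\rangle|}{|x_i-x_{i'}|^2}\le Cm(\sigma+\delta m^{1/8}).
$$

*Proof.* For a unit vector $y$ and an index set $J$,
$$
\sum_{i\in J}|\langle y,v_i\rangle|\le\max_\pm\Big|\sum_{i\in J}\pm v_i\Big|\le\Big(\sum_{i\in J}|v_i|^2\Big)^{1/2}+\delta\,\#J.
$$
Suppose each index belongs to at most $a$ of the sets $J_1,\dots,J_G$. Then, for unit vectors $y_p$,
$$
\sum_{p=1}^G\sum_{i\in J_p}|\langle y_p,v_i\rangle|\le\sqrt{Gam}\,\sigma+am\delta . \tag{19}
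$$

Put $n_l=3^{8l}$, for those $l\ge0$ with $n_l\le m$. Rank the points by distance from $x_i$, with $x_i$ first, and let $\rho_l(i)$ be the distance to the $n_l$-th. Note that $|\rho_l(i)-\rho_l(i')|\le|x_i-x_{i'}|$.

Select disjoint closed balls $B(x_i,\rho_l(i))$ greedily, in order of increasing radius. This gives at most $m/n_l$ centers, and each $x_i$ is within $2\rho_l(i)$ of a center, whose index we call $p_l(i)$. Define $\pi_0(i)=i$ and $\pi_l=p_l\circ\pi_{l-1}$. By induction,
$$
|x_{\pi_{l-1}(i)}-x_{\pi_l(i)}|\le2\cdot3^{l-1}\rho_l(i),\qquad|x_i-x_{\pi_l(i)}|\le(3^l-1)\rho_l(i).
$$
If $x_{i'}$ has rank in $(n_k,n_{k+1}]$ as seen from $x_i$, then $s=|x_i-x_{i'}|\ge\max\{n_k,\rho_k(i)\}$. For such a pair, write
$$
x_i-x_{i'}=\sum_{l=1}^k(x_{\pi_{l-1}(i)}-x_{\pi_l(i)})+(x_{\pi_k(i)}-x_{i'}).
$$

*The links.* For fixed $i$, the $l$-th link occurs only when $s\ge\rho_l(i)$. By the growth hypothesis, the sum of $s^{-2}$ over these $i'$ is at most $2/\rho_l(i)$. The link depends only on $\pi_{l-1}(i)$. Applying (19) with $G\le m/n_{l-1}$ and $a=1$, all $l$-th links together contribute at most $Cm(3^{-3l}\sigma+3^l\delta)$.

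*The last terms.* Fix $k$. The last term has length at most $3^ks$. So it contributes at most $3^ks^{-1}|\langle y,v_i\rangle|$, where the unit vector $y$ depends only on $(\pi_k(i),i')$.

The pairs with $s>9^kn_k$ contribute at most $C3^{-k}m\sigma$ in total. For the other pairs, $x_{i'}$ is within $27^kn_k$ of $x_{\pi_k(i)}$, so at most $27^km$ pairs $(\pi_k(i),i')$ give a nonzero term. Apply (19) with $G\le27^km$ and $a=n_{k+1}$, and use $s\ge n_k$. Their contribution is at most $Cm(3^{-3k/2}\sigma+3^k\delta)$.

Summing over the levels, for which $3^k,3^l\le m^{1/8}$, proves the lemma. ∎

### C.4 The lower bound

By symmetry, assume $\kappa_h^r\ge\kappa_h^c$. Put $F=R^h$ and $V=(\Xi-q)\odot F$. The entries of $V$ are independent, centered, and bounded by $C/h$. By Hoeffding's inequality, with high probability $|V|^2\le q|F|^2+o(1)$, and any two rows or two columns of $V$ have inner product at most $\delta^2=Ch^{-2}\sqrt{\log n/n}$ in absolute value.

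Let $X$ be a limit point. Since $D_e\ge r_e^2/8$, the points $CmX_i$ satisfy the hypothesis of Lemma 2 for a suitable $C$, and so do the rescaled columns. As $\delta n^{1/8}\to0$, we obtain
$$
|\mathcal B_X(V)|\le C\sqrt q\,|F|+o(1).
$$
Equation (4) with $\Phi=\Xi\odot F=qF+V$ now gives
$$
\mathcal B_X(F)\le C|F|/\sqrt q+o(1).
$$
On the other hand, define $\mathcal B_M$ with the same $\alpha_r,\alpha_c$. By Lemma 1(2),
$$
\mathcal B_M(F)=2\alpha_r\langle R,F\rangle+2\alpha_c\langle\tilde R,F\rangle\ge c|F|^2-C .
$$

To compare the two, use the identity $\big|u/|u|^2-v/|v|^2\big|=|u-v|/(|u||v|)$. Together with Lemma 1(1), (3) and (2), it gives
$$
|\mathcal B_X(F)-\mathcal B_M(F)|\le\frac Ch(\mathrm{Av}_r+\mathrm{Av}_c)\sqrt{\frac{Q_e}{D_e}}\le\frac Ch(\mathrm{Av}_r+\mathrm{Av}_c)\frac{Q_e^{1/4}}{r_e^{1/2}}\le\frac Ch|E|^{1/2}.
$$
Since $|E_{ij}|\le1$, we have $|E|^2\le\mathrm{MAE}(X)$. For large $n$, therefore,
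$$
c|F|^2-C|F|/\sqrt q-C\le Ch^{-1}\mathrm{MAE}(X)^{1/4}.
$$
By Lemma 1(4), $|F|^2\ge c\kappa_h-C$. When $q\kappa_h$ exceeds a large constant, the left side is at least $1$. Hence $\mathrm{MAE}(X)\ge ch^4$, which proves part (b). ∎
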